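# Exact Reachable Sets and Convex Hulls Without Invertible Disturbance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lew, Bonalli, and Pavone showed that the convex hulls of the reachable sets of a nonlinear system are generated by one ordinary differential equation (ODE) initialized on a sphere. Their theorem requires an invertible disturbance matrix and a disturbance set with smooth, positively curved boundary. We show that the same ODE remains exact for two larger classes of systems. The first is defined by a Lie bracket condition and allows fewer disturbances than states. The constant in this condition is sharp for a scalar disturbance. The second allows any compact convex disturbance set and contains almost every disturbance matrix that is Hölder continuous in time, for any exponent below one. For both classes, one extra scalar parameter recovers the non-convex reachable sets themselves. The sampling error for the convex hulls decays polynomially for the first class and quadratically for the second.

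## I. Introduction

Certifying a controller against bounded uncertainty requires knowing where the uncertainty can drive the state. Consider the system

$$\dot x(t)=f(t,x(t))+g(t,x(t))w(t),\qquad t\in[0,T],\tag{1}$$

with $x(0)\in\mathcal X_0\subset\mathbb R^n$ and measurable disturbances $w(t)\in\mathcal W\subset\mathbb R^m$. The reachable set $\mathcal X_t$ consists of all resulting states $x(t)$. We write $\mathrm H(\mathcal X_t)$ for its convex hull.

Although disturbances range over a function space, [1, Theorem 1] expresses $\mathrm H(\mathcal X_t)$ as the convex hull of the solutions of a state–adjoint ODE indexed by the sphere $\mathcal S^{n-1}$. That theorem assumes that $m=n$, that $g$ is invertible, and that $\partial\mathcal W$ is an ovaloid (a smooth hypersurface of positive curvature). It also assumes that $\mathcal X_0$ is a point or is bounded by an ovaloid. A point mass subject to an unknown force is thus excluded, and so is a box of disturbances. For such problems the ODE is discontinuous, and [1, Theorems 3 and 4] give only approximations.

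We prove that the discontinuous ODE is well posed on any horizon under either of two conditions. Its solutions $F(d,r,t)$, where $r$ scales the uncertainty, then satisfy

$$\mathrm H(\mathcal X_t)=\mathrm H\big(F(\mathcal S^{n-1},1,t)\big),\qquad \mathcal X_t=F(\mathcal S^{n-1},[0,1],t).\tag{2}$$

This improves [1] in four ways.

- **Fewer disturbances than states.** Theorem 1 covers smooth systems satisfying a bracket condition. Examples are controllable linear systems with matched nonlinearities, and the underactuated Dubins car that [1] treats by relaxation.
- **General uncertainty sets.** For any $m$ and any compact convex $\mathcal W$ and $\mathcal X_0$, (2) holds for almost every $g$ that is $\alpha$-Hölder in time, for each $\alpha<1$ (Theorem 3).
- **Non-convex sets.** The second identity in (2) describes $\mathcal X_t$ itself.
- **Error bounds.** The quadratic rate of [1, Theorem 2] holds for almost every system in the above sense, with no assumption on the derivative of $F$. It holds up to logarithms for second-order mechanical systems forced in every coordinate (Theorem 2).

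*Outline.* Sections II and III cover earlier work and preliminaries. Sections IV and V state and prove the characterization, and Sections VI and VII do the same for the error bounds. Sections VIII and IX treat almost every $g$. Section X gives applications, and Section XI concludes.

## II. Related work

*1) Reachable sets and extremals.* It is classical that boundary points of reachable sets are reached by extremals of the Pontryagin Maximum Principle (PMP) [2]. This yields a parameterization only if an extremal is determined by its initial data. In [1], and in the recent study of boundary systems [3], uniqueness holds because a full-dimensional, positively curved set of velocities makes the extremal ODE Lipschitz. The switching constructions of [4] certify reachable regions for polytopic inputs by degree theory, and recover projected reachable sets under bracket conditions for small times.

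*2) Discontinuous extremal flows.* Our bracket condition is a multi-input version of the hypotheses of the bang-bang theorems of Krener [5] and Sussmann [6]. For $m=1$, it is essentially the condition under which [6] bounds the number of switchings. For inputs in a ball, Agrachev and Biolo [7] prove local uniqueness and continuity of the extremal flow through simple zeros of the switching function, and observe that it need not be Lipschitz. Its logarithmic singularities are analyzed in [8]. We allow vector-valued switching functions with multiple or clustered zeros, and obtain one modulus of continuity for all extremals.

*3) Regularization by noise.* An irregular additive path can restore uniqueness for an ODE [9], [10]. Galeati and Gubinelli [11] showed that almost every path does so, in the sense of prevalence [12]. Theorem 3 applies this idea to the disturbance matrix. Its key estimate is akin to the bound of Bass and Burdzy [13] on Brownian local times over families of curves. We prove it by a layer-by-layer concentration argument in the style of [14].

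## III. Notations and preliminary results

*1) Notations.* We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for closed balls, $d_A(y)$ for the distance from $y$ to $A$, and $d_H$ for the Hausdorff distance. Jacobians in $x$ are denoted by $\nabla$. The bracket $[X,Y]=\nabla Y\,X-\nabla X\,Y$ is applied columnwise when $Y$ is a matrix. Constants $C$ depend on the problem data and may change from line to line.

*2) Support functions.* Let $\mathcal W$ be compact and convex, and let $\sigma(\xi)=\max_{v\in\mathcal W}\xi^\top v$. The subdifferential $\partial\sigma(\xi)$ is the set of maximizers. We measure its sensitivity by

$$\operatorname{osc}_\epsilon(\xi)=\operatorname{diam}\bigcup_{\|\xi'-\xi\|\le\epsilon}\partial\sigma(\xi').$$

We call $\mathcal W$ *$R$-round* if $\mathcal W\subseteq B(0,R)$ and $\partial\sigma$ is single-valued and $R$-Lipschitz on $\mathcal S^{m-1}$. The ball $B(0,R)$ is $R$-round, and so is any closed interval in $[-R,R]$. A set bounded by an ovaloid is $R$-round for some $R$, since $\partial\sigma$ restricts to its inverse Gauss map. For an $R$-round set,

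$$\|\xi\|\,\|v-\tilde v\|\le 2R\|\xi-\tilde\xi\|\qquad\text{for all }v\in\partial\sigma(\xi),\ \tilde v\in\partial\sigma(\tilde\xi).\tag{3}$$

This follows by normalizing $\xi$ and $\tilde\xi$, or from $\operatorname{diam}\mathcal W\le2R$ if one of them is zero.

*3) Initial data.* For a compact convex set $\mathcal X_0$, fix $\bar x\in\mathcal X_0$ and a Lipschitz map $d\mapsto(\chi(d),\nu(d))$ from $\mathcal S^{n-1}$ onto

$$\{(x,\nu)\in\mathcal X_0\times\mathcal S^{n-1}:\ \nu^\top(y-x)\le0\text{ for all }y\in\mathcal X_0\}.$$

For a point or an ovaloid, take $\nu(d)=d$ and the corresponding support point $\chi(d)$, as in [1]. In general, we follow [15] and choose $\rho$ with $\mathcal X_0\subset\operatorname{Int}B(0,\rho)$. Let $\chi(d)$ be the projection of $\rho d$ on $\mathcal X_0$, and let $\nu(d)$ be the direction of $\rho d-\chi(d)$. This map is onto because every outward normal ray meets the sphere of radius $\rho$.

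## IV. The structure of $\mathcal X_t$ and $\mathrm H(\mathcal X_t)$

**Assumption 1 (Regularity).** The maps $f$ and $g$ are measurable in $t$ and $C^1$ in $x$. The maps $f,g,\nabla f,\nabla g$ are Lipschitz in $x$ uniformly in $t$, and $f(\cdot,0)$ and $g(\cdot,0)$ are bounded.

**Assumption 2 (Convexity).** The sets $\mathcal W$ and $\mathcal X_0$ are nonempty, compact, and convex, and $0\in\mathcal W$.

The condition $0\in\mathcal W$ can be arranged by absorbing a constant disturbance into $f$. For $d\in\mathcal S^{n-1}$ and $r\in[0,1]$, define

$$\mathbf{ODE}_{d,r}:\quad\begin{cases}\dot x=f(t,x)+r\,g(t,x)v,& x(0)=\bar x+r(\chi(d)-\bar x),\\ \dot p=-\big(\nabla f(t,x)+r\nabla g(t,x)v\big)^\top p,& p(0)=\nu(d),\\ v\in\partial\sigma(h),\quad h=g(t,x)^\top p.\end{cases}$$

Here $\nabla g\,v$ is the Jacobian of $gv$ for fixed $v$, and $h$ is the *switching function*. For $r=1$, this is the ODE of [1], written so that it makes sense when the maximizer is not unique.

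For smooth $f$ and $g$, let $G_0=g$ and $G_{j+1}=\partial_tG_j+[f,G_j]$.

**Assumption 3 (Nondegeneracy).** One of the following holds.

**(A3a)** There is a nondecreasing function $\varpi$ with $\varpi(0^+)=0$ such that every solution of every $\mathbf{ODE}_{d,r}$ satisfies

$$\int_I\operatorname{osc}_\epsilon(h(t))\,\mathrm dt\le\varpi(|I|)\,\epsilon\tag{4}$$

for all $\epsilon>0$ and all intervals $I\subseteq[0,T]$.

**(A3b)** The set $\mathcal W$ is $R$-round. Near the tube $\{(t,x):x\in\mathcal X_t\}$, the maps $f$ and $g$ are smooth and, for some $\kappa\ge1$,

$$\operatorname{rank}(G_0,\dots,G_\kappa)=n,\qquad [gw,G_j]=\sum_{k=0}^{j+1}G_kA_{jk}(t,x,w)\quad(0\le j<\kappa).$$

The $m\times m$ matrices $A_{jk}$ are smooth in $(t,x)$ and linear in $w\in\mathbb R^m$. Moreover, $\|A_{j,j+1}\|\le b\|w\|$, where

$$bR<1\ \text{ if }m=1,\qquad bR\le\frac1{10\kappa}\ \text{ if }m\ge2.$$

Condition (A3a) limits the time that $h$ spends where the maximizer is sensitive. It contains the setting of [1], whose regularity and invertibility hypotheses we read as uniform in $t$. Indeed, $\|h\|\ge1/C$ there, so (3) gives (4) with $\varpi(\ell)=C\ell$. Theorem 3 shows that (A3a) is typical. Condition (A3b) is checked by computing brackets, see Section X. When $b=0$, it does not restrict the size of $\mathcal W$.

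**Theorem 1 (Exact characterization).** *Under Assumptions 1–3, each $\mathbf{ODE}_{d,r}$ has a unique solution. Let $F(d,r,t)$ be its state at time $t$. Then $F$ is continuous and, for all $t\in[0,T]$,*

$$\partial\mathcal X_t\subseteq F(\mathcal S^{n-1},1,t),\qquad \mathrm H(\mathcal X_t)=\mathrm H\big(F(\mathcal S^{n-1},1,t)\big),\qquad \mathcal X_t=F(\mathcal S^{n-1},[0,1],t).$$

*Uniformly in $t$, the map $F(\cdot,\cdot,t)$ has modulus of continuity $C\mu$, where, for some $\beta\in(0,1]$ and $N\in\mathbb N$,*

$$\mu(\delta)=\begin{cases}\delta&\text{under (A3a)},\\ \delta^\beta&\text{under (A3b)},\\ \delta\log^N(e+1/\delta)&\text{under (A3b) with }\kappa=1\text{ and }b=0.\end{cases}$$

Thus [1, Algorithm 1], which samples $d$, integrates $\mathbf{ODE}_{d,1}$, and takes convex hulls, applies with no relaxation parameter.

## V. Proof of Theorem 1

We first recall what the PMP gives. The main step is a stability estimate for extremals (Lemma 3). Under (A3b), it rests on splitting $[0,T]$ into a bounded number of intervals on which $\|h\|$ is monotone up to a constant factor (Lemma 2).

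### A. Extremals

Under Assumptions 1 and 2, $\mathbf{ODE}_{d,r}$ is a differential inclusion with nonempty compact convex values and linear growth. It is measurable in $t$ and upper semicontinuous in $(x,p)$. Solutions therefore exist and extend to $[0,T]$ [16]. By Grönwall's inequality, they are uniformly bounded and uniformly Lipschitz, and $1/C\le\|p\|\le C$.

Let $\mathcal X_t^r\subseteq\mathcal X_t$ be the reachable set for the uncertainty sets $r\mathcal W$ and $\bar x+r(\mathcal X_0-\bar x)$. It is compact [16], and it is Lipschitz in $r$ for $d_H$ by Grönwall's inequality.

**Lemma 1 (Maximizers are extremal).** *Suppose Assumptions 1 and 2 hold and $r>0$. Let $y$ maximize a $C^1$ function $\varphi$ on $\mathcal X_t^r$, with $\nabla\varphi(y)\ne0$. Then some solution of some $\mathbf{ODE}_{d,r}$ has $x(t)=y$, with $p(t)$ a positive multiple of $\nabla\varphi(y)$.*

*Proof.* Take a trajectory ending at $y$, with disturbance $rv$. The PMP with free terminal state [17] gives a solution of the adjoint equation such that $p(t)=\nabla\varphi(y)$, $v\in\partial\sigma(g^\top p)$ almost everywhere, and $p(0)$ is an outward normal to the initial set at $x(0)$. The adjoint equation is linear, so $p(0)\neq0$. Normalize $p(0)$, use the surjectivity of $(\chi,\nu)$, and extend the solution to $[0,T]$. ∎

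### B. The switching function under (A3b)

Let $h_k=G_k^\top p$ for $0\le k\le\kappa$, so that $h_0=h$. Set $w=rv$ and $h_{\kappa+1}=0$. Since $\dot h_k=(G_{k+1}+[gw,G_k])^\top p$, we have

$$\dot h_k=(I_m+E_k)h_{k+1}+\sum_{i\le k}L_{ki}h_i,\qquad\|E_k\|\le bR,\quad\|L_{ki}\|\le C.\tag{5}$$

For $k<\kappa$, the coefficients are $E_k=A_{k,k+1}^\top$ and $L_{ki}=A_{ki}^\top$. For $k=\kappa$, set $E_\kappa=0$ and use the rank condition to express $p$ linearly in $h_0,\dots,h_\kappa$. The rank condition also gives $\max_k\|h_k\|\ge1/C$. All coefficients are Lipschitz in $(x,w)$ on the compact tube.

Let $\Phi_{ik}(t,s)$ be the blocks of the transition matrix of any system of the form (5). For $k\ge i$, the terms of order below $k-i$ in its Peano–Baker series have zero $(i,k)$ block. The term of order $k-i$ is $(t-s)^{k-i}/(k-i)!$ times an average of products of $k-i$ matrices $I_m+E_l$. The remainder is $O(|t-s|^{k-i+1})$. Hence there is a uniform $\ell_0\in(0,1]$ such that, for $|t-s|\le\ell_0$,

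$$\Phi_{ik}=\frac{(t-s)^{k-i}}{(k-i)!}P_{ik}\quad(k\ge i),\qquad\|\Phi_{ik}\|\le C|t-s|\quad(k<i).\tag{6}$$

If $m=1$, then $1/C\le P_{ik}\le C$, because $bR<1$. If $m\ge2$, then $\|P_{ik}-I_m\|\le1/8$, because $(1+bR)^\kappa-1\le e^{1/10}-1<1/8$.

For $s\le t$, define

$$Q(s,t)=\sum_{k=0}^{\kappa-1}\frac{(t-s)^k}{k!}\|h_{k+1}(s)\|.$$

We call an interval $[t_0,t_1]$ *incoming* if, for $t_0<s\le t<t_1$,

$$(t_1-t)^\kappa\le C\|h_0(t)\|,\quad \|h_0(t)\|\le C\|h_0(s)\|,\quad (t_1-s)Q(s,t)\le C\|h_0(s)\|.\tag{7}$$

For $m\ge2$, we call it *outgoing* if, for the same $s$ and $t$,

$$(t-t_0)^\kappa\le C\|h_0(t)\|,\quad \|h_0(s)\|\le C\|h_0(t)\|,\quad (t-t_0)Q(s,t)\le2\kappa\|h_0(t)\|.\tag{8}$$

For $m=1$, we call it *outgoing* if the transition matrix $\tilde\Phi$ of every system of the form (5) satisfies

$$(t-t_0)^\kappa\le C\operatorname{sign}(h_0(t))\sum_k\tilde\Phi_{0k}(t,t_0)h_k(t_0),\qquad t_0<t<t_1.\tag{9}$$

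**Lemma 2 (Decomposition).** *Under Assumptions 1, 2, and (A3b), there are $N$ and $C$ such that, for every solution of every $\mathbf{ODE}_{d,r}$, the interval $[0,T]$ splits into at most $N$ incoming or outgoing intervals of length at most $\ell_0$.*

*Proof.* Say that a closed interval $J$ of length $\ell\le\ell_0$ has *order $j$ with constant $\Lambda$* if

$$\sup_{t\in J}\max_{k\le\kappa}\ell^k\|h_k(t)\|\le\Lambda\inf_{t\in J}\max_{k\le j}\ell^k\|h_k(t)\|.$$

A fixed partition of $[0,T]$ of mesh at most $\ell_0$ consists of intervals of order $\kappa$, with a uniform constant. An interval of order $0$ satisfies (7). It therefore suffices to split an interval of order $j\ge1$ into pieces that are incoming, outgoing, or of order $j-1$. The number of pieces and their constants may depend on $\Lambda$ and the problem data.

Rescale $J$ to $[0,1]$. Let $y_k$ be $\ell^kh_k$ divided by the left side of the last display. Then

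$$\|y_k(t)\|\le1\ \text{ for all }k,\qquad\max_{k\le j}\|y_k(t)\|\ge1/\Lambda,$$

and (6) remains valid for $y$. Cut $[0,1]$ into intervals $I$ of equal length $\lambda<1/\Lambda$, where $\lambda$ is small in terms of $\Lambda$ and the data. On each $I$, let

$$\rho=\min_{t\in I}\max_{k<j}\|y_k(t)\|^{1/(j-k)},$$

and let $t_*$ attain the minimum.

If $\rho\ge\lambda$, then $I$ has order $j-1$ with constant $\lambda^{-j}$. Suppose that $\rho<\lambda$. Then $a:=\|y_j(t_*)\|\ge1/\Lambda$. Write $\tau_t=|t-t_*|$, and split $I$ into $I'=\{t\in I:\tau_t\le\rho/\lambda\}$ and at most two outer intervals.

*The central interval.* If $\rho=0$, then $I'$ is a point and can be ignored. Otherwise, its length $\ell'$ lies in $[\rho,2\rho/\lambda]$. Applying (6) from $t_*$ gives $\|y_i\|\le C_\lambda\rho^{j-i}$ on $I'$ for $i\le j$. Thus $(\ell')^i\|y_i\|\le C_\lambda\rho^j$ for all $i\le\kappa$. By the definition of $\rho$, we also have $\max_{k<j}(\ell')^k\|y_k\|\ge\rho^j$ throughout $I'$. So $I'$ has order $j-1$.

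*The outer intervals.* Here $\rho\le\lambda\tau_t$ and $\tau_t\le\lambda$. For $i\le j$ and $k\ne j$, (6) gives $\Phi_{ik}(t,t_*)y_k(t_*)=O(\lambda\tau_t^{j-i})$, with a constant independent of $\lambda$. Therefore

$$y_i(t)=\frac{(t-t_*)^{j-i}}{(j-i)!}\big(P_{ij}\,y_j(t_*)+O(\lambda)\big),\qquad i\le j.\tag{10}$$

For small $\lambda$, the norm $\|y_i(t)\|$ is comparable to $a\tau_t^{j-i}/(j-i)!$. If $m\ge2$, the ratio lies in $[6/7,8/7]$.

In particular, $\tau_t^k\|y_k(t)\|\le C\|y_0(t)\|$ for all $k\le\kappa$. This inequality is invariant under our rescaling. Since $\max_k\|h_k\|\ge1/C$, it gives $|t-t_*|^\kappa\le C\|h_0(t)\|$ in the original variables. We have now obtained the first two inequalities of (7) on the left interval, and those of (8) on the right interval.

The third inequalities are also invariant under rescaling, so we check them for $y$. On the left interval, $t-s\le t_1-s\le\tau_s$. Hence $Q(s,t)\le C\tau_s^{j-1}$, which completes (7). On the right interval, for $m\ge2$, we use $\tau_s+(t-s)=\tau_t$ and the binomial formula:

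$$\tau_tQ(s,t)\le\frac87\,\frac{a\tau_t^j}{(j-1)!}+\kappa\lambda\tau_t^j\le\frac43j\|y_0(t)\|+\kappa\lambda\tau_t^j\le2\kappa\|y_0(t)\|$$

for small $\lambda$. As $t-t_0\le\tau_t$, this completes (8).

Finally, consider the right interval for $m=1$. By (10), $y_0(t)$ has the sign of $y_j(t_*)$, and so do those $y_k(t_0)$ with $k\le j$ that are nonzero. By (6) and the binomial formula, the terms with $k\le j$ in $\sum_k\tilde\Phi_{0k}(t,t_0)y_k(t_0)$ add up to a number of that sign and of size comparable to $a\tau_t^j$. The other terms are $O(\lambda\tau_t^j)$. For small $\lambda$, the sum thus has the sign of $y_0(t)$ and comparable size. This gives (9). ∎

### C. Stability of extremals

**Lemma 3 (Stability).** *Suppose Assumptions 1–3 hold. Let $(x,p,v)$ and $(\tilde x,\tilde p,\tilde v)$ be any solutions of $\mathbf{ODE}_{d,r}$ and $\mathbf{ODE}_{\tilde d,\tilde r}$. If $\|d-\tilde d\|+|r-\tilde r|\le\delta$ with $\delta\in(0,1]$, then*

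$$\|x-\tilde x\|_\infty+\|p-\tilde p\|_\infty+\|v-\tilde v\|_{L^1}\le C\mu(\delta).$$

*Proof.* Let $u=\|v-\tilde v\|$ and $D(t)=\delta+\int_0^tu$. Both are uniformly bounded. By Grönwall's inequality,

$$\|x(t)-\tilde x(t)\|+\|p(t)-\tilde p(t)\|\le CD(t),\tag{11}$$

so it suffices to bound $D(T)$.

Assume (A3a). On an interval $[t_0,t_1]$, (11) gives $u(t)\le\operatorname{osc}_{CD(t_1)}(h(t))$. By (4),

$$D(t_1)\le D(t_0)+C\varpi(t_1-t_0)D(t_1).$$

Thus $D$ at most doubles on intervals of a fixed small length, and $D(T)\le C\delta$.

Now assume (A3b). Apply Lemma 2 to the first solution, fix one of the intervals $[t_0,t_1]$, and set $D_0=D(t_0)$. Subtract the two systems (5), and apply variation of constants with the transition matrix $\tilde\Phi$ of the second. The forcing term in row $k$ is

$$(E_k-\tilde E_k)h_{k+1}+\sum_{i\le k}(L_{ki}-\tilde L_{ki})h_i,$$

where $\|E_k-\tilde E_k\|\le bu+CD$ and $\|L_{ki}-\tilde L_{ki}\|\le C(u+D)$. Let $\bar P$ bound the norms $\|P_{0k}\|$ in (6), with $\bar P=9/8$ if $m\ge2$. We obtain

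$$\begin{aligned}\|h_0(t)-\tilde h_0(t)\|\le{}&CD_0+\int_{t_0}^t\big(\bar Pbu(s)+CD(s)\big)Q(s,t)\,\mathrm ds\\&+C\int_{t_0}^t\big(u(s)+D(s)\big)\big(\|h_0(s)\|+(t-s)Q(s,t)\big)\,\mathrm ds.\end{aligned}\tag{12}$$

If $b=0$, then $E_k=\tilde E_k=0$ and the first integral is absent. By (3),

$$\|h_0\|\,u\le2R\|h_0-\tilde h_0\|.\tag{13}$$

*Incoming intervals.* Let $V(t)=D_0+\sup_{[t_0,t]}\|h_0-\tilde h_0\|$. By (7) and (13),

$$\|h_0(s)\|D(s)\le CD_0+C\int_{t_0}^s\|h_0\|u\le CV(s).$$

Together with (7), (12), and (13), this gives

$$V(t)\le CD_0+C\int_{t_0}^t\frac{V(s)}{t_1-s}\,\mathrm ds.$$

Hence $V(t)\le CD_0(t_1-t)^{-c}$ for a uniform $c>0$. It follows that $u(t)\le C\min\{1,D_0(t_1-t)^{-c-\kappa}\}$, and so $D(t_1)\le CD_0^{1/(c+\kappa)}$.

*Outgoing intervals, $m=1$.* By (11),

$$\tilde h_0(t)=\sum_k\tilde\Phi_{0k}(t,t_0)h_k(t_0)+O(D_0).$$

By (9), $\tilde h_0(t)$ and $h_0(t)$ have the same nonzero sign once $(t-t_0)^\kappa>CD_0$. Then $u(t)=0$, so $D(t_1)\le CD_0^{1/\kappa}$.

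*Outgoing intervals, $m\ge2$.* Let $\tau=t-t_0$. Since $2R\cdot\frac98b\cdot2\kappa\le\frac12$, inequalities (8), (12), and (13) give

$$\dot D=u\le CD_0\tau^{-\kappa}+\Big(\frac1{2\tau}+C\Big)D.\tag{14}$$

Set $\tau_0=D_0^{1/(\kappa+1)}$. Since $u$ is bounded, $D\le C\tau_0$ for $\tau\le\tau_0$. If the interval extends beyond $\tau_0$, apply Grönwall's inequality to (14) from there. In either case,

$$D(t_1)\le C\tau_0^{-1/2}\big(\tau_0+D_0\tau_0^{-\kappa}\big)\le CD_0^{1/(2\kappa+2)}.$$

Composing these bounds over at most $N$ intervals gives $D(T)\le C\delta^\beta$.

*The case $\kappa=1$, $b=0$.* On incoming intervals, (12) now gives $V(t)\le CD_0+C\int_{t_0}^tV$. Thus $V\le CD_0$ and $u\le C\min\{1,D_0/(t_1-t)\}$. On outgoing intervals with $m\ge2$, the term $1/(2\tau)$ in (14) is absent, so $\dot D\le C\min\{1,D_0/\tau\}+CD$. For $m=1$, we already have $D(t_1)\le CD_0$. On every interval, therefore,

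$$D(t_1)\le CD_0\log(e+1/D_0)\le CD_0\log(e+1/\delta).$$

Composing these bounds gives the third modulus. ∎

### D. Concluding the proof of Theorem 1

Lemma 3 gives the modulus of continuity. With equal parameters and $\delta\to0$, it also gives uniqueness. Since solutions are uniformly Lipschitz in time, $F$ is continuous. By construction, $F(d,r,t)\in\mathcal X_t$.

Let $r>0$ and $y\notin\mathcal X_t^r$. Lemma 1 with $\varphi=-\|\cdot-y\|^2$ shows that

$$\text{every point of }\mathcal X_t^r\text{ nearest to }y\text{ lies in }F(\mathcal S^{n-1},r,t).\tag{15}$$

A point of $\partial\mathcal X_t$ is a limit of points outside $\mathcal X_t$, and hence of their nearest points in $\mathcal X_t$. By (15), it belongs to the compact set $F(\mathcal S^{n-1},1,t)$. The convex hull identity follows from $\mathrm H(\mathcal X_t)=\mathrm H(\partial\mathcal X_t)$.

Finally, let $y\in\mathcal X_t$. By compactness and continuity in $r$, there is a smallest $r$ with $y\in\mathcal X_t^r$. If $r=0$, then $y=F(d,0,t)$ for every $d$. Otherwise, for $0<s<r$, (15) gives a point $F(d_s,s,t)$ of $\mathcal X_t^s$ nearest to $y$. These points tend to $y$ as $s\uparrow r$. Any limit point $d$ of $d_s$ satisfies $y=F(d,r,t)$. ∎

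### E. Discussion and insights

The PMP alone does not imply Theorem 1, because extremals with the same initial data can branch. The following example shows that Assumption 3 cannot be dropped and that the bound $bR<1$ is sharp.

**Example 1 (Failure at $bR=1$).** Let $\dot x_1=1+w$ and $\dot x_2=-x_1^2$, with $x(0)=0$ and $\mathcal W=[-R,R]$. Cut off $f$ outside the reachable tube so that Assumption 1 holds. We have

$$G_0=(1,0),\quad G_1=(0,2x_1),\quad G_2=(0,2),\quad[gw,G_0]=0,\quad[gw,G_1]=wG_2.$$

Thus $b=1$, and Theorem 1 applies for every $R<1$.

Let $R=1$, so that $0\le\dot x_1\le2$. If $x_1(T)=a$, then $x_1(t)\ge\max\{0,a-2(T-t)\}$. Hence $x_2(T)\le-a^3/6$, with equality exactly when $x_1$ equals this lower bound. By strict concavity, each point $(a,-a^3/6)$ with $0<a<2T$ is an extreme point of $\mathrm H(\mathcal X_T)$.

Along its trajectory, $\dot p_1=2x_1p_2=0$ until time $T-a/2$. At that time $w$ switches, so $p_1$ vanishes. Thus $p(0)=(0,\pm1)$ for all these points. Any choice of one solution per initial direction reaches at most two of them, and the convex hull identity fails.

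## VI. Error bounds

**Theorem 2 (Estimation error).** *Suppose Assumptions 1–3 hold. Let $\delta\in(0,1]$, let $Z_\delta\subset\mathcal S^{n-1}$ be a finite $\delta$-cover of the sphere, and set $Y_t=F(Z_\delta,1,t)$. There is a constant $C$, independent of $\delta$ and $Z_\delta$, such that for all $t\in[0,T]$,*

$$d_H\big(\mathrm H(\mathcal X_t),\mathrm H(Y_t)\big)\le C\mu(\delta)^2.\tag{16}$$

*Moreover, for all $y\notin\mathcal X_t$,*

$$0\le d_{Y_t}(y)^2-d_{\mathcal X_t}(y)^2\le C\big(1+d_{\mathcal X_t}(y)\big)\mu(\delta)^2.\tag{17}$$

Under (A3a) and for $n\ge2$, $M$ well-spread directions thus give an error $O(M^{-2/(n-1)})$. The bound in [1, Theorem 2] has the same order, but it involves a Lipschitz constant of $\mathrm dF$ and uses the smoothness of $\partial\mathrm H(\mathcal X_t)$. Neither is needed here. By (17), the same samples also estimate the distance to any unreachable state, including those inside the convex hull.

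## VII. Proof of Theorem 2

Let $(x,p,v)$ and $(\tilde x,\tilde p,\tilde v)$ solve $\mathbf{ODE}_{d,1}$ and $\mathbf{ODE}_{\tilde d,1}$, where $\tilde d\in Z_\delta$ and $\|d-\tilde d\|\le\delta$. With $X=f(t,\cdot)+g(t,\cdot)v(t)$,

$$\frac{\mathrm d}{\mathrm dt}\,p^\top(x-\tilde x)=p^\top\big(X(x)-X(\tilde x)-\nabla X(x)(x-\tilde x)\big)+p^\top g(t,\tilde x)(v-\tilde v).$$

The first term is at most $C\|x-\tilde x\|^2$. The maximality of $\tilde v$ gives $\tilde p^\top g(t,\tilde x)(v-\tilde v)\le0$, so the second is at most $C\|p-\tilde p\|\,\|v-\tilde v\|$. Similarly, $\tilde p(0)^\top(x(0)-\tilde x(0))\le0$ gives $p(0)^\top(x(0)-\tilde x(0))\le C\delta^2$. Integrating, and using Lemma 3 and $\|p\|\ge1/C$, we get

$$\frac{p(t)^\top}{\|p(t)\|}\big(x(t)-\tilde x(t)\big)\le C\mu(\delta)^2.\tag{18}$$

Given a unit vector $q$, use Lemma 1 to choose $d$ such that $x(t)$ maximizes $q^\top x$ on $\mathcal X_t$ and $p(t)/\|p(t)\|=q$. By (18), the support functions of $\mathcal X_t$ and $Y_t\subseteq\mathcal X_t$ differ at $q$ by at most $C\mu(\delta)^2$. This proves (16).

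Given $y\notin\mathcal X_t$, choose $d$ such that $x(t)$ is a nearest point to $y$ and $p(t)$ is a positive multiple of $y-x(t)$. At time $t$,

$$\|y-\tilde x\|^2=\|y-x\|^2+2(y-x)^\top(x-\tilde x)+\|x-\tilde x\|^2.$$

Now (17) follows from (18) and Lemma 3. ∎

## VIII. Exact characterization for almost every $g$

We now allow any $m$ and any compact convex $\mathcal W$. Rescale time so that $T=1$. Fix $\alpha\in[0,1)$ and choose $\gamma$ with

$$\alpha<\gamma<\frac1{2-\alpha},$$

which is possible because $(1-\alpha)^2>0$. Let $\psi(s)=\cos(\pi s/2)$ for $|s|\le1$, and $\psi(s)=0$ otherwise. Let $\Xi_{kj}$ be independent $n\times m$ matrices with independent standard Gaussian entries. Define

$$\Gamma=\sum_{k\ge1}a_k\Gamma_k,\qquad a_k=2^{-\gamma k},\qquad\Gamma_k(t)=\sum_{j=0}^{2^k}\psi(2^kt-j)\,\Xi_{kj}.$$

By the Borel–Cantelli lemma, almost surely $\max_j\|\Xi_{kj}\|\le k$ for all large $k$. The $\alpha$-Hölder norm of $a_k\Gamma_k$ is then $O(k2^{(\alpha-\gamma)k})$, so $\Gamma$ is continuous and $\alpha$-Hölder.

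**Theorem 3 (Almost every disturbance matrix).** *Suppose Assumptions 1 and 2 hold. If $\alpha>0$, suppose also that $g(\cdot,x)$ is $\alpha$-Hölder, uniformly for $x$ in bounded sets. Then, for each $\lambda>0$, the system with disturbance matrix $g(t,x)+\lambda\Gamma(t)$ satisfies (A3a) with probability one. Theorems 1 and 2 therefore hold for it with $\mu(\delta)=\delta$.*

The law of $\Gamma$ does not depend on $g$, so this is an "almost every" statement in the translation-invariant sense underlying [11], [12]. No disturbance channel is added and $\mathcal W$ is not smoothed.

The range $\alpha<1$ is optimal for (A3a). Suppose that $m<n$, that $\mathcal X_0$ is a point, that $\mathcal W$ is not a point, and that $g$ is Lipschitz in time. Some extremal then has $h(0)=0$ and $\|h(t)\|\le Ct$. It satisfies $\operatorname{osc}_\epsilon(h)=\operatorname{diam}\mathcal W$ on $[0,\epsilon/C]$, which contradicts (4) as $\epsilon\to0$.

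## IX. Proof of Theorem 3

Extremals depend on $\Gamma$, so we prove (4) along all Lipschitz curves at once. We first replace $\operatorname{osc}_s$ by a quantity suited to Gaussian averaging. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, and define

$$K_s(\xi)=\Delta_\xi\,\mathbb E\,\sigma(\xi+s\zeta),\qquad s>0.$$

By convexity, $K_s\ge0$. Also, $\mathbb EK_s(\xi+a\zeta)=K_{\sqrt{s^2+a^2}}(\xi)$.

**Lemma 4 (Kernel bounds).** *For $s>0$ and $L\ge1$,*

$$\operatorname{osc}_s(\xi)\le CsK_s(\xi),\qquad K_s(\xi)\le C/s,\qquad|\partial_sK_s(\xi)|\le C/s^2,\tag{19}$$

$$K_s(\xi)+s\|\nabla K_s(\xi)\|\le\frac Cs\big(\operatorname{osc}_{Ls}(\xi)+e^{-L^2/4}\big).\tag{20}$$

*Proof.* Fix $v\in\partial\sigma(\xi)$, and let $\phi(z)=(\sigma(\xi+sz)-\sigma(\xi))/s-v^\top z$. This function is convex and nonnegative, and $\phi(0)=0$. Gaussian integration by parts gives

$$sK_s(\xi)=\mathbb E[\zeta^\top\nabla\phi(\zeta)],\qquad s^2\nabla K_s(\xi)=\mathbb E[(\zeta\zeta^\top-I_m)\nabla\phi(\zeta)].$$

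Almost everywhere, $\|\nabla\phi\|\le\operatorname{diam}\mathcal W$, and $\|\nabla\phi\|\le\operatorname{osc}_{Ls}(\xi)$ on $B(0,L)$. This proves (20) and $K_s\le C/s$. The bound on $\partial_sK_s$ follows by differentiating the Gaussian kernel, since $\nabla\sigma$ is bounded.

Finally, convexity gives $z^\top\nabla\phi(z)\ge\phi(z)$. By the mean value inequality for convex functions,

$$\sup_{B(0,2)}\phi\le C\int_{B(0,3)}\phi\le C\,\mathbb E\phi(\zeta)\le CsK_s(\xi).$$

The left side bounds the norm of every subgradient of $\phi$ on $B(0,1)$. This proves the first inequality of (19). ∎

*Proof of Theorem 3.* Since $\operatorname{osc}_\epsilon(c\xi)=\operatorname{osc}_{\epsilon/c}(\xi)$ for $c>0$, it suffices to prove the following claim and apply it to $g/\lambda$ and $q=p/\|p\|$.

*Claim.* For each integer $\Lambda$, almost surely, (4) holds with one function $\varpi$ for all

$$h(t)=\big(g(t,x(t))+\Gamma(t)\big)^\top q(t),$$

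where $z=(x,q):[0,1]\to B(0,\Lambda)\times\mathcal S^{n-1}$ is $\Lambda$-Lipschitz.

*Step 1: Scales.* For $z=(x,q)$, define

$$h^k(t,z)=\Big(g(t,x)+\sum_{i\le k}a_i\Gamma_i(t)\Big)^\top q,\qquad\rho_k^2=\sum_{i>k}a_i^2,\qquad\theta_k^3=2^{-k}a_k^{\alpha-2}.$$

Then $\rho_k$ is a constant multiple of $a_k$. Since $\gamma(2-\alpha)<1$, the numbers $\theta_k\le1$ decay geometrically.

Let $\tau_k$ be the largest power of $2$ not exceeding $\theta_ka_k$. As $(\theta_ka_k)^3=2^{-k}a_k^{1+\alpha}\ge8^{-k}$, we have $\tau_k\ge2^{-k}$. Call the dyadic intervals of length $\tau_k$ *$k$-windows*. Each is a union of dyadic *cells* of length $2^{-k}$. Fix an $8^{-k}$-net $\mathcal N_k$ of $B(0,\Lambda)\times\mathcal S^{n-1}\times[\rho_k,1+\rho_0]$ with at most $C^k$ points.

*Step 2: Adding one layer.* For a $k$-window $J$ and $(z,s)\in\mathcal N_k$, set

$$M_J=2^{-k}\sup\big\{K_s(\xi):\ t\in J,\ \|\xi-h^{k-1}(t,z)\|\le2ka_k\big\}.$$

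We show that, almost surely, for all large $k$ and all such $J,z,s$,

$$\int_JK_s(h^k(t,z))\,\mathrm dt\le(1+\theta_k)\int_JK_{\sqrt{s^2+a_k^2}}(h^{k-1}(t,z))\,\mathrm dt+\frac{2k^2M_J}{\theta_k}.\tag{21}$$

Condition on the layers before $k$. On the cell $[j2^{-k},(j+1)2^{-k}]\subseteq J$, the layer $\Gamma_k$ involves only $\Xi_{kj}$ and $\Xi_{k,j+1}$. Let $Y_j$ be the integral of $K_s(h^k(t,z))$ over this cell if both matrices have norm at most $k$, and let $Y_j=0$ otherwise. Then $0\le Y_j\le M_J$, and we may assume $M_J>0$.

Since $\sum_j\psi(2^kt-j)^2=1$, the vector $\Gamma_k(t)^\top q$ is standard Gaussian. Hence $\sum_j\mathbb EY_j$ is at most the integral on the right of (21).

The $Y_j$ with even $j$ are independent, and so are those with odd $j$. From $e^\theta-1\le\theta(1+\theta)$ on $[0,1]$ and convexity,

$$\mathbb E\,e^{\theta_kY_j/M_J}\le e^{\theta_k(1+\theta_k)\mathbb EY_j/M_J}.$$

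For each parity class, Markov's inequality gives

$$\mathbb P\Big(\sum Y_j>(1+\theta_k)\sum\mathbb EY_j+k^2M_J/\theta_k\Big)\le e^{-k^2}.$$

There are at most $C^k$ triples $(J,z,s)$, and the truncation is almost surely inactive for large $k$. The Borel–Cantelli lemma proves (21).

From now on, fix an outcome for which (21) and $\max_j\|\Xi_{kj}\|\le k$ hold for all $k\ge k_0$. Constants may depend on this outcome and on $\Lambda$, but not on the curve, $k$, $I$, $\epsilon$, or $\epsilon_0$ below.

*Step 3: Passing to curves.* Fix $\epsilon_0\in(0,1)$ and let

$$S=\sup_{z(\cdot)}\ \sup_{\epsilon\ge\epsilon_0}\ \frac1\epsilon\int_0^1\operatorname{osc}_\epsilon(h(t))\,\mathrm dt\le\frac{\operatorname{diam}\mathcal W}{\epsilon_0}.$$

Fix a curve $z(\cdot)$, an interval $I$, and $\epsilon\in[\epsilon_0,1]$. Let $I_k$ be the union of the $k$-windows that meet $I$, so that $I_k\subseteq I_{k-1}$. Set

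$$s_k=\sqrt{\epsilon^2+\rho_k^2},\qquad U_k=\int_{I_k}K_{s_k}\big(h^k(t,z(t))\big)\,\mathrm dt.$$

Note that $s_{k-1}^2=s_k^2+a_k^2$ and $s_k\ge\max\{\epsilon_0,a_k/C\}$.

For each $k$-window $J$ in $I_k$, pick $t_J\in J$ and a point $(z_J,s)\in\mathcal N_k$ within $8^{-k}$ of $(z(t_J),s_k)$. Then $s$ is comparable to $s_k$. We sum (21) over these windows and bound three errors.

First, by (19), replacing $s$ with $s_k$ on both sides costs at most $C8^{-k}a_k^{-2}\le C\theta_k$.

Second, we replace $z_J$ with $z(t)$. For $i\in\{k-1,k\}$ and $t\in J$, the points $h^i(t,z_J)$ and $h^i(t,z(t))$ are within $C\tau_k$ of each other and within $Cka_k$ of $h(t)$. By (20) with $L=k$, the total cost is at most

$$\frac{C\tau_k}{s_k^2}\int_0^1\big(\operatorname{osc}_{Cks_k}(h(t))+e^{-k^2/4}\big)\,\mathrm dt\le Ck\theta_k(S+1).$$

Third, we bound $\sum_JM_J$. The function $h$ varies by at most $C\tau_k^\alpha\le Ca_k^\alpha$ on $J$. Thus every $\xi$ in the definition of $M_J$ is within $Cka_k^\alpha$ of $h(t)$, for every $t\in J$. By (20),

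$$M_J\le\frac{C2^{-k}}{s_k}\Big(\operatorname{osc}_{Ck(s_k+a_k^\alpha)}(h(t))+e^{-k^2/4}\Big),\qquad t\in J.$$

Averaging over $t\in J$ and summing over the windows gives

$$\sum_JM_J\le Ck\,2^{-k}\tau_k^{-1}a_k^{\alpha-1}(S+1)\le Ck\theta_k^2(S+1).$$

Combining the three bounds, we obtain

$$U_k\le(1+\theta_k)U_{k-1}+Ck^3\theta_k(S+1),\qquad k>k_0.\tag{22}$$

*Step 4: Closing the estimate.* For $l\ge k_0$, (19) gives $U_l\le C(|I|+2\tau_l)/a_l$. Also, $\int_IK_\epsilon(h)\le\liminf_kU_k$ and $\prod_k(1+\theta_k)<\infty$. Iterating (22) from $l$ and using (19), we find

$$\frac1\epsilon\int_I\operatorname{osc}_\epsilon(h(t))\,\mathrm dt\le\frac{C|I|}{a_l}+Cl^3\theta_l(S+1).\tag{23}$$

This also holds for $\epsilon>1$, since $\operatorname{osc}_\epsilon\le\operatorname{diam}\mathcal W$.

Take $I=[0,1]$ and choose $l$ with $Cl^3\theta_l\le1/2$. As $S$ is finite, (23) bounds $S$ independently of $\epsilon_0$. Letting $\epsilon_0\to0$ gives (4) with

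$$\varpi(\ell)=C\inf_{l\ge k_0}\big(\ell/a_l+l^3\theta_l\big).$$

This function is nondecreasing and tends to zero with $\ell$, which proves the claim. ∎

## X. Applications

We verify (A3b) for three kinds of smooth systems satisfying Assumptions 1 and 2, with $R$-round $\mathcal W$. No perturbation of $g$ is involved.

### A. Matched nonlinearities and mechanical systems

Consider

$$\dot x=Ax+B\big(a(t,x)+c(t,x)w\big),$$

where $(A,B)$ is controllable and $c(t,x)\in\mathbb R^{m\times m}$ is invertible. Let $V_j=\operatorname{Im}(B,\dots,A^jB)$ and $V_{-1}=\{0\}$.

Derivatives of a $V_j$-valued map are $V_j$-valued. By induction, the columns of $G_j-(-A)^jBc$ therefore lie in $V_{j-1}$. So the columns of $G_0,\dots,G_j$ span $V_j$, and those of $[gw,G_j]$ lie in $V_j$. The rank is constant, so a pseudoinverse gives smooth coefficients $A_{jk}$ with $A_{j,j+1}=0$.

Hence (A3b) holds with $b=0$, for any horizon and any size of $\mathcal W$. For mechanical systems $\ddot q=a(t,q,\dot q)+c(t,q,\dot q)w$, we have $\kappa=1$. The error in (16) is then $O(\delta^2\log^{2N}(e+1/\delta))$.

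### B. Small disturbances

If $\operatorname{rank}(G_0,G_1)=n$ on the tube, then $[gw,G_0]$ automatically has the form required in (A3b), with $\kappa=1$ and some finite $b$. The same holds for both brackets with $\kappa=2$ if $g$ is constant and $\operatorname{rank}(G_0,G_1,G_2)=n$, because then $[gw,G_0]=0$. Scaling down $\mathcal W$ shrinks the tube and reduces $R$ without increasing $b$. In both cases, Theorems 1 and 2 hold for all sufficiently small multiples of $\mathcal W$.

### C. The Dubins car

The underactuated example of [1, Section XI-A] is

$$\dot x_1=\tfrac12\cos\theta+w_1,\qquad\dot x_2=\tfrac12\sin\theta,\qquad\dot\theta=\tfrac12+w_2,\qquad\|w\|\le10^{-2}.$$

The first columns of $G_1$ and $G_2$ vanish. Their second columns are $\frac12(\sin\theta,-\cos\theta,0)$ and $\frac14(\cos\theta,\sin\theta,0)$. Thus $\operatorname{rank}(G_0,G_1,G_2)=3$, with $[gw,G_0]=0$ and $[gw,G_1]=2w_2G_2$.

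We have $\kappa=2$, $b=2$, and $bR=0.02\le1/20$. Theorem 1 therefore gives the exact reachable sets of this system on every horizon, where [1] obtains outer approximations of their convex hulls.

## XI. Conclusion

Initial adjoint directions determine the convex hulls of reachable sets for many systems with non-invertible disturbance matrices. Together with one scalar, they determine the reachable sets themselves. This holds for smooth systems under a bracket condition, and for almost every time-Hölder disturbance matrix with arbitrary compact convex uncertainty sets.

Some limitations remain. Our constants and the exponent $\beta$ are not explicit, and they may deteriorate with the horizon. The constants obtained from Theorem 3 depend on the perturbation, so that theorem does not settle a prescribed smooth system, as Example 1 shows. The threshold on $bR$ is sharp for $m=1$, but we have not determined its best value for $m\ge2$.
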